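# The Exact Query Complexity of Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A scoring rule pays an expert for a distribution over $n$ states of the world, and computes the payment by querying some of the reported probabilities. Azar and Micali proved that a deterministic, strictly proper rule with nonnegative payments needs $n/4$ nonadaptive queries, and asked whether this bound can be improved.

We show that the exact answer is $\lceil n/2\rceil$. The lower bound holds even for adaptive queries, and assumes no continuity. For nonadaptive rules we also characterize all feasible patterns of queries, and find the exact tradeoff between queries and randomness. A rule whose random seed takes two values needs exactly $\lceil 2n/5\rceil$ queries, and a rule whose seed takes $R\ge 3$ values needs exactly $\lceil (n-1)/R\rceil$.

## 1 Introduction

**A motivating example.** A grid operator wants to know which of its $m$ substations will fail in a storm. Failures are correlated, so a full forecast assigns a probability to each of $2^m$ outcomes. A consultant may be able to deliver this forecast as a short program. The operator can run the program on a few outcomes, but not on a constant fraction of them.

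**Paying for a forecast.** Let $\Omega$ be the set of states. Throughout, $n=|\Omega|\ge4$. The expert reports a distribution $p$ on $\Omega$, a state $\omega$ occurs, and a *scoring rule* $S$ pays her $S_\omega(p)\in\mathbb R$. We write $S(p)$ for the vector of these payments, $p(A)=\sum_{\omega\in A}p_\omega$ for the mass of a set, and $e_\omega$ for the point mass at $\omega$.

### 1.1 Reading a Distribution

A *query* names a state $\alpha$ and returns $p_\alpha$. We consider three ways of choosing queries once $\omega$ is known.

**Nonadaptive queries.** The state $\omega$ determines which states are queried. This is the model of Azar and Micali [1].

**Adaptive queries.** Each query may also depend on the earlier answers.

**Seeded queries.** A random seed with $R$ possible values is drawn. The seed and $\omega$ together determine which states are queried.

### 1.2 Requirements on a Scoring Rule

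**Truthfulness.** A rule is *strictly proper* if $p\cdot S(p)>p\cdot S(q)$ for all distributions $p\ne q$, including those with zero entries.

**Individual rationality.** A rule is *individually rational* if its payments are never negative. (Asking for positive payments changes nothing, since one can add a constant.)

We call a rule *valid* if it has both properties. A valid rule is bounded, because $0\le S_\omega(q)\le S_\omega(e_\omega)$.

### 1.3 Our Results

The main theorem of [1] says that no valid deterministic rule makes at most $n/4$ nonadaptive queries. Its authors ask whether the bound can be raised, or whether $n/4+1$ queries suffice. We know of no later improvement. We determine the least possible number of queries exactly.

| Type of valid rule | Queries necessary and sufficient |
|---|---|
| Deterministic, adaptive or not | $\lceil n/2\rceil$ |
| Nonadaptive, two seeds | $\lceil 2n/5\rceil$ |
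| Nonadaptive, $R\ge3$ seeds | $\lceil (n-1)/R\rceil$ |

Theorem 1 gives the first lower bound. It also shows that the cost is not confined to a few states: for $1\le k<n/2$, fewer than $2k$ states can be paid using $k$ adaptive queries. Theorem 2 says exactly which nonadaptive query patterns support a valid rule. Theorem 3 gives the lower bounds for seeded rules, and Theorem 4 gives rules attaining all three bounds.

## 2 Prior Work

### 2.1 Query Bounds

A strictly proper rule that reads only $p_\omega$ must be logarithmic when there are at least three states, and so it is unbounded [6, 8]. Azar and Micali [1] use Mantel's theorem to find three states none of which queries another, and apply this fact to them. We keep their plan of restricting the rule to three states. Our restriction needs only *two* of the three to be local, and only on special sets of reports. The first relaxation gains the factor of two, and the second handles adaptivity.

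Azar and Micali also give a valid stochastic rule with two queries and $n$ seeds, by sampling a term of Brier's quadratic score [2]. Our rule for $R\ge3$ is a small variation of theirs. In that range, our contribution is the matching lower bound.

### 2.2 Local Rules on Graphs

Dawid, Lauritzen and Parry [3] study differentiable proper rules, on distributions of full support, in which each state reads a prescribed neighborhood. Under a separation condition on the neighborhoods, they decompose such a rule into a logarithmic score and terms indexed by cliques. Kanamori and Takenouchi [5] give connectivity conditions under which graph-based rules are strictly proper, again for full support. Theorem 2 concerns bounded rules on the whole simplex, and makes no assumption on the neighborhoods or on smoothness.

We use several ideas from this literature. A proper rule is a subgradient of a homogeneous convex function [4, 6], and locality gives differential equations for that function [3]. Sums of scores on subsets appear in [3, Section 3.3]. Scoring an event by querying either it or its complement appears in [3, Example 5.1].

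## 3 A Sharp Impossibility Theorem

We begin by fixing the deterministic model.

**Definition 1.** *The* cost *of a state $\omega$ under a rule $S$ is the least depth of a decision tree that computes $S_\omega(p)$ for every distribution $p$. Each query of the tree, and its output, may be an arbitrary function of the preceding answers.*

*The rule has* query pattern *$N=(N(\omega))_{\omega\in\Omega}$ if $S_\omega(p)$ depends only on the restriction of $p$ to $N(\omega)\subseteq\Omega$. It then makes $\max_\omega|N(\omega)|$* nonadaptive *queries.*

As in [3], the function that turns answers into a payment may depend on $\omega$. The definition in [1] uses one function for all states, so our lower bounds apply to it as well. For even $n$, our optimal deterministic rule also meets that stricter definition.

**Theorem 1.** *Let $S$ be a valid deterministic rule, and let $k$ be an integer with $1\le k<n/2$. Then at most $2k-1$ states have cost at most $k$. In particular, some state has cost at least $\lceil n/2\rceil$.*

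The proof rests on two facts about reports with small support.

### 3.1 Facts about Two and Three States

**Lemma 1.** *If $S$ is strictly proper and $\alpha\ne\beta$, then $S_\alpha(xe_\alpha+(1-x)e_\beta)$ is strictly increasing in $x\in(0,1)$.*

*Proof.* This is standard. Let $a$ and $b$ be the changes in $S_\alpha$ and $S_\beta$ when $x$ is raised to $x'$. Strict properness gives $xa+(1-x)b<0<x'a+(1-x')b$. Hence $\frac{x}{1-x}a<-b<\frac{x'}{1-x'}a$, and so $a>0$. ∎

The next lemma replaces the characterization of the logarithmic score. Its proof sums subgradient inequalities around a rectangle, as in the theory of cyclic monotonicity [7].

**Lemma 2.** *Let $S$ be strictly proper and let $\alpha,\beta,\gamma$ be distinct states. Let $0<x_0<x_1\le1/3$, let $E$ be a dense subset of $[x_0,x_1]$ containing both endpoints, and let $Y\subseteq(0,1/3]$ have infimum $0$. Suppose that for all $x\in E$ and $y\in Y$, the report $p=xe_\alpha+ye_\beta+(1-x-y)e_\gamma$ satisfies*
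$$S_\alpha(p)=f(x),\qquad S_\beta(p)=h(y),$$
*where $f$ is strictly increasing on $[x_0,x_1]$. Then $h$ is unbounded below on $Y$.*

*Proof.* For the report $p$ with coordinates $(x,y)$, put
$$u=\frac{x}{1-x-y},\qquad v=\frac{y}{1-x-y},\qquad F=\frac{p\cdot S(p)}{1-x-y}=uS_\alpha(p)+vS_\beta(p)+S_\gamma(p).$$
Take points $P=(x,y)$ and $P'=(x',y')$ of $E\times Y$, and let $\Delta$ denote the value at $P'$ minus the value at $P$. Properness, applied in both directions, gives
$$f(x)\Delta u+h(y)\Delta v\ \le\ \Delta F\ \le\ f(x')\Delta u+h(y')\Delta v. \tag{1}$$

Fix $y\in Y$ and sum (1) over a partition of $[x_0,x_1]$ by points of $E$. The mesh can be made arbitrarily small. Since $f$ is monotone and $u$ is smooth, the lower and upper sums have the same limit. Therefore
$$F(x_1,y)-F(x_0,y)=\int_{x_0}^{x_1}f(x)\,\partial_xu(x,y)\,dx+h(y)\big(v(x_1,y)-v(x_0,y)\big). \tag{2}$$

Now fix $y<y'$ in $Y$. Put $d=f(x_1)-f(x_0)>0$ and $\delta=h(y')-h(y)$. Subtracting constants from $S_\alpha$ and $S_\beta$ preserves properness, so in bounding $\delta$ we may assume that $f(x_1)=0$ and $h(y)=0$. Define
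$$w(x)=u(x,y')-u(x,y)=\frac{x(y'-y)}{(1-x-y)(1-x-y')}$$
and
$$D=F(x_1,y')-F(x_0,y')-F(x_1,y)+F(x_0,y).$$
The function $w$ is increasing and $f\le0$. Thus (2), applied at $y'$ and at $y$, yields
$$D\le\delta\big(v(x_1,y')-v(x_0,y')\big).$$
On the other hand, the left half of (1) gives $F(x_1,y')-F(x_1,y)\ge0$. Using the right half of (1) to bound $F(x_0,y')-F(x_0,y)$, we get
$$D\ge d\,w(x_0)-\delta\big(v(x_0,y')-v(x_0,y)\big).$$
The two bounds on $D$ imply
$$\delta\big(v(x_1,y')-v(x_0,y)\big)\ge d\,w(x_0)\ge d\,x_0(y'-y).$$
The factor multiplying $\delta$ lies in $(0,3y']$. Hence
$$h(y')-h(y)\ge\frac{d\,x_0}{3}\Big(1-\frac{y}{y'}\Big).$$

Choose a sequence in $Y$ in which each term is at most half the previous one. Along this sequence, $h$ falls by at least $dx_0/6$ at every step. ∎

### 3.2 Proof of Theorem 1

Let $L$ be the set of states of cost at most $k$, and suppose that $t=|L|\ge2k$. Fix a tree of depth at most $k$ for each $\omega\in L$.

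For $x\in(0,1)$, run the tree of $\omega$, answering $x$ to a query at $\omega$ and $0$ to every other query. These answers are consistent with a distribution, since $k\le n-2$. Let $N(\omega,x)$ be the set of queried states and $g_\omega(x)$ the output. Then
$$S_\omega(p)=g_\omega(x)\quad\text{whenever }p_\omega=x\text{ and }p\text{ vanishes on }N(\omega,x)\setminus\{\omega\}. \tag{3}$$

We first note that $\omega\in N(\omega,x)$. Otherwise every answer in the run is zero. Taking $\beta\notin N(\omega,x)\cup\{\omega\}$, we would find that $S_\omega$ is constant on the reports supported on $\{\omega,\beta\}$, contrary to Lemma 1.

Next, $g_\omega$ is strictly increasing. Given $x<x'$, there is a state $\beta\notin N(\omega,x)\cup N(\omega,x')$, because $2k<n$. By (3) and Lemma 1, applied to $\omega$ and $\beta$, we have $g_\omega(x)<g_\omega(x')$.

The set $N(\omega,x)$ may vary arbitrarily with $x$, but it takes only finitely many values. These values partition $(0,1/3)$ into finitely many classes. A finite union of nowhere dense sets is nowhere dense, so some class is dense in an interval. Call its query set $N^+(\omega)$. Also, some class has infimum $0$. Call its query set $N^-(\omega)$.

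Each of the sets $N^\pm(\omega)$ contains $\omega$ and at most $k-1$ other states. So among the $t(t-1)$ ordered pairs $(\alpha,\beta)$ of distinct states in $L$, at most $2t(k-1)$ satisfy $\beta\in N^+(\alpha)$ or $\alpha\in N^-(\beta)$. Since $t-1>2(k-1)$, some pair satisfies
$$\beta\notin N^+(\alpha)\quad\text{and}\quad\alpha\notin N^-(\beta).$$
Since $2k<n$, we can also pick $\gamma\notin N^+(\alpha)\cup N^-(\beta)$. This state differs from $\alpha$ and $\beta$.

Choose $x_0<x_1$ in the class of $N^+(\alpha)$, inside an interval where that class is dense. Let $E$ be the part of the class in $[x_0,x_1]$, and let $Y$ be the class of $N^-(\beta)$. By (3), the hypotheses of Lemma 2 hold with $f=g_\alpha$ and $h=g_\beta$. So $S_\beta$ is unbounded below, which contradicts individual rationality.

For the last assertion of the theorem, take $k=\lceil n/2\rceil-1$ and note that $2k-1<n$. ∎

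**A remark on tightness.** Section 5 attains $\lceil n/2\rceil$ with a nonadaptive rule. Adaptivity therefore does not save a single query in the worst case.

## 4 Uneven Queries and Limited Randomness

A designer facing Theorem 1 might give different states different query budgets, or might toss a few coins. For nonadaptive rules, we determine exactly what each approach can achieve.

**Uneven queries.** For a query pattern $N$, let $M(\omega)=\Omega\setminus N(\omega)$. The queries reveal the total mass of $M(\omega)$, but not how that mass is divided.

**Definition 2.** *A* split *of $N$ is a pair $(A,B)$ of disjoint nonempty sets of states such that, for each $\omega\in A\cup B$, the set $M(\omega)$ is contained in one of $A$, $B$ and $\Omega\setminus(A\cup B)$. The split* separates *each state of $A$ from each state of $B$.*

In other words, every state in $A\cup B$ can compute both $p(A)$ and $p(B)$.

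**Theorem 2.** *There is a valid deterministic rule with query pattern $N$ if and only if every two distinct states are separated by a split of $N$.*

**Limited randomness.** We measure randomness by the number of possible seeds. Thus $b$ random bits correspond to $R=2^b$.

**Definition 3.** *An* $R$-seed rule with $k$ queries *draws $r\in\{1,\dots,R\}$ from a fixed distribution and pays $S^r_\omega(p)$. This payment depends only on the restriction of $p$ to a set $N_r(\omega)$ of size at most $k$. We call $N_1(\omega),\dots,N_R(\omega)$ the* query sets *of $\omega$. The rule is* valid *if every $S^r$ is nonnegative and the mean $S=\mathbb E_r S^r$ is strictly proper.*

Define
$$k^*(n,R)=\begin{cases}\lceil n/2\rceil&\text{if }R=1,\\ \lceil 2n/5\rceil&\text{if }R=2,\\ \lceil (n-1)/R\rceil&\text{if }R\ge3.\end{cases}$$

**Theorem 3.** *Every valid $R$-seed rule with $k$ queries has $k\ge k^*(n,R)$.*

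Both proofs turn missing queries into differential equations, and then use the standard correspondence between such equations and polynomials.

### 4.1 Facts from Analysis

Let $S$ be the mean of a valid $R$-seed rule, where $R=1$ is allowed. Following [4, 6], define
$$H(x)=\sup_q\,x\cdot S(q)\qquad(x\in\mathbb R^\Omega).$$
Since $S$ is bounded, $H$ is convex, Lipschitz and positively homogeneous of degree one.

Let $U=(0,\infty)^\Omega$, and write $|x|=\sum_\omega x_\omega$. For $x\in U$, the supremum is attained at $q=x/|x|$, so $S(x/|x|)$ is a subgradient of $H$ at $x$. A Lipschitz function is differentiable almost everywhere, and its pointwise derivatives are its weak derivatives. Hence
$$\partial_\omega H(x)=S_\omega(x/|x|)\quad\text{for almost every }x\in U. \tag{4}$$

From now on, derivatives are taken in the sense of generalized functions. In particular, they exist and commute. Introduce a variable $\xi_\omega$ for each state, and let
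$$I=\{P\in\mathbb R[\xi]:P(\partial)H=0\text{ on }U\}.$$
This set is an ideal.

**Lemma 3.** *Suppose that the state $a$ lies in no query set of $\omega$.*

1. *If $c$ also lies in no query set of $\omega$, then $\xi_\omega(\xi_c-\xi_a)\in I$.*
2. *If no query set of $\omega$ contains both $c$ and $c'$, where $c=c'$ is allowed, then $\xi_\omega(\xi_c-\xi_a)(\xi_{c'}-\xi_a)\in I$.*

*Proof.* Moving $x$ in the direction $e_c-e_a$ preserves $|x|$. It therefore preserves $S^r_\omega(x/|x|)$ whenever $c\notin N_r(\omega)$.

In the first case, the finite difference of $S_\omega(x/|x|)$ in this direction vanishes. In the second case, each $S^r_\omega(x/|x|)$ is invariant in at least one of the directions $e_c-e_a$ and $e_{c'}-e_a$. So the mixed second difference of the mean vanishes. Difference quotients converge to derivatives in the sense of generalized functions, and (4) gives both claims. ∎

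The next lemma names equations that a valid rule cannot satisfy. It is proved in Appendix A.

**Lemma 4.** *For distinct states $\alpha,\beta$ and every $m\ge1$, we have $(\xi_\alpha\xi_\beta)^m(\xi_\alpha-\xi_\beta)^2\notin I$.*

Let $\Lambda_{\alpha\beta}$ be the ring obtained from $\mathbb R[\xi]/I$ by inverting $\xi_\alpha\xi_\beta$. A polynomial $P$ is zero in this ring exactly when $(\xi_\alpha\xi_\beta)^mP\in I$ for some $m$. So Lemma 4 tells us that
$$\xi_\alpha\text{ and }\xi_\beta\text{ are units, and }(\xi_\alpha-\xi_\beta)^2\ne0,\quad\text{in }\Lambda_{\alpha\beta}. \tag{5}$$

### 4.2 Proof of Theorem 2

**Necessity.** Given a valid rule and states $\alpha\ne\beta$, define
$$A=\{\omega:\xi_\omega=\xi_\alpha\text{ in }\Lambda_{\alpha\beta}\},\qquad B=\{\omega:\xi_\omega=\xi_\beta\text{ in }\Lambda_{\alpha\beta}\}.$$
By (5), these sets are disjoint, and $\xi_\omega$ is a unit for every $\omega\in A\cup B$. For such an $\omega$, part 1 of Lemma 3 shows that the elements $\xi_c$ with $c\in M(\omega)$ are all equal in $\Lambda_{\alpha\beta}$. So $M(\omega)$ lies in $A$, in $B$, or outside both. Thus $(A,B)$ is a split separating $\alpha$ from $\beta$.

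**Sufficiency.** For a split $(A,B)$ and a report $q$, put $\ell=\sqrt{q(A)^2+q(B)^2}$. The spherical score of the split pays $q(A)/\ell$ if $\omega\in A$, pays $q(B)/\ell$ if $\omega\in B$, and pays $0$ otherwise. If $\ell=0$ it always pays $0$. Let $S$ be the sum of these scores over all splits. It is nonnegative and has query pattern $N$.

Let $p$ be the true distribution. By Cauchy–Schwarz, reporting $p$ maximizes the expectation of every summand. A report $q$ that does equally well must satisfy
$$p(A)q(B)=p(B)q(A)\quad\text{for every split }(A,B). \tag{6}$$
We claim that, for every split $(A,B)$,
$$p_\omega q_{\omega'}=p_{\omega'}q_\omega\quad\text{for all }\omega,\omega'\in A\cup B. \tag{7}$$

We use induction on $|A\cup B|$. Two distinct states of $A$ are separated by some split $(A',B')$. For each $\eta\in A$, the set $M(\eta)$ is either inside $A$ or disjoint from $A$. It follows that $(A\cap A',A\cap B')$ is also a split. It contains the two states and is smaller than $(A,B)$. So (7) holds within $A$, and likewise within $B$.

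Consequently, the restrictions of $p$ and $q$ to $A$ are $p(A)\mu$ and $q(A)\mu$ for a common distribution $\mu$ on $A$. The same holds on $B$. Equation (6) now gives (7) for $\omega\in A$ and $\omega'\in B$, completing the induction.

Every two states are separated by a split, so $p_\omega q_{\omega'}=p_{\omega'}q_\omega$ holds for all pairs. Summing over $\omega'$ gives $p=q$. ∎

For nonadaptive rules, this yields the exact form of the count in Theorem 1.

**Corollary 1.** *If a valid rule has query pattern $N$ and $k<n/2$, then at most $k$ states have $|N(\omega)|\le k$. A single valid rule attains this bound for all such $k$.*

*Proof.* Let $L$ be the set of these states. Each $\omega\in L$ has $|M(\omega)|>n/2$. Moreover $\omega\notin M(\omega)$, since otherwise no split could separate $\omega$ from another state of $M(\omega)$.

If $|L|>k$, then $M(\omega)$ meets $L$ for each $\omega\in L$. So $L$ contains a cycle $\omega_1,\omega_2,\dots$ of length at least two with $\omega_{i+1}\in M(\omega_i)$. Take a split with $\omega_1\in A$ and $\omega_2\in B$. Then $M(\omega_1)\subseteq B$, so $|B|>n/2$. For every $\omega\in L\cap B$, the set $M(\omega)$ therefore meets $B$, and so lies in $B$. Following the cycle gives $\omega_1\in B$, a contradiction.

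For tightness, number the states and let $N(i)=\{1,\dots,i\}$. The splits $(\{i\},\{i+1,\dots,n\})$ separate all pairs. ∎

### 4.3 Proof of Theorem 3

Suppose that $k<k^*(n,R)$. Then $Rk\le n-2$. This is immediate for $R\ne2$. For $R=2$, it follows from $2k<4n/5\le n-1$ when $n\ge5$, and from $k\le1$ when $n=4$.

So for each $\omega$ we can choose a state $\sigma(\omega)\ne\omega$ that lies in no query set of $\omega$. The main step is to prove that, for all distinct $\alpha,\beta$,
$$\xi_\alpha\xi_\beta\big(\xi_{\sigma(\alpha)}-\xi_{\sigma(\beta)}\big)^2\in I. \tag{8}$$

Write $a=\sigma(\alpha)$ and $b=\sigma(\beta)$. List the $2R$ query sets of $\alpha$ and $\beta$, with repetitions. Define a graph $\Gamma$ on $\Omega$, with loops allowed, by joining $c$ and $c'$ when no listed set contains both. In particular, $a$ and $b$ are joined.

**The component of $a$ and $b$ has an odd closed walk.** The listed sets have total size less than $2n$, so some state $z$ lies in at most one of them. This state misses all the sets of $\alpha$ or all the sets of $\beta$. It is therefore joined to $b$ or to $a$.

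If $z$ lies in no listed set, it has a loop and we are done. Otherwise let $V$ be the complement of the one listed set containing $z$. Then $|V|\ge n-k$, and $z$ is joined to every state of $V$. It suffices to find an edge or a loop inside $V$.

Suppose there is none. For each $c\in V$, the listed sets containing $c$ then cover $V$. So $c$ lies in at least $\lceil|V|/k\rceil$ of the other $2R-1$ sets. Counting incidences gives
$$(2R-1)k\ \ge\ (n-k)\Big\lceil\frac{n-k}{k}\Big\rceil. \tag{9}$$
This is impossible in each of the three cases.

- If $R=1$, then (9) gives $k\ge n-k$, although $k<n/2$.
- If $R=2$, then $n-k>k$. So (9) gives $3k\ge2(n-k)$, although $k<2n/5$.
- If $R\ge3$, then $3k<n$. So (9) gives $(2R-1)k\ge3(n-k)>2n$, although $Rk<n$.

Hence the odd closed walk exists. It follows that $a$ and $b$ are connected by a walk of even length.

**Proof of (8).** Let $c,c'$ be joined in $\Gamma$. By part 2 of Lemma 3, the ideal $I$ contains both
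$$\xi_\alpha\xi_\beta(\xi_c-\xi_a)(\xi_{c'}-\xi_a)\quad\text{and}\quad\xi_\alpha\xi_\beta(\xi_c-\xi_b)(\xi_{c'}-\xi_b).$$
Put $W=\xi_\alpha\xi_\beta(\xi_a-\xi_b)$. Subtracting the two polynomials gives
$$W(\xi_c+\xi_{c'})\equiv W(\xi_a+\xi_b)\pmod I.$$
The right side is the same for every edge. So $W\xi_c\equiv W\xi_{c''}$ whenever $c$ and $c''$ are connected by a walk of length two, and hence whenever they are connected by a walk of even length. In particular $W(\xi_a-\xi_b)\in I$, which is (8).

**The contradiction.** The map $\sigma$ has no fixed point, so it has a cycle of length $j\ge2$. Name the states of this cycle $1,\dots,j$, so that $\sigma(i)=i+1$ with indices modulo $j$. We work in $\Lambda_{12}$. By (8),
$$\xi_i\xi_{i+1}(\xi_{i+1}-\xi_{i+2})^2=0\quad\text{for every }i.$$
If $\xi_i$ and $\xi_{i+1}$ are units, then $(\xi_{i+1}-\xi_{i+2})^2=0$. In that case $\xi_{i+2}$ is a unit plus a nilpotent element, and so is a unit. Starting from $\xi_1$ and $\xi_2$, we find that every $\xi_i$ is a unit. Taking $i=j$ now gives $(\xi_1-\xi_2)^2=0$, contrary to (5). ∎

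## 5 Optimal Scoring Rules

We now show that the worst-case bounds of Theorems 1 and 3 are attained.

**Theorem 4.** *For every $R\ge1$, there is a valid $R$-seed rule with $k^*(n,R)$ queries and a uniform seed.*

*Proof.* The first two constructions partition $\Omega$ into blocks. If $\omega$ lies in the block $C$, define the *bonus*
$$b_\omega(q)=\frac{q_\omega}{\|q|_C\|_2},$$
with $b_\omega(q)=0$ if $q(C)=0$. By Cauchy–Schwarz, its expectation under $p$ is maximized at $q=p$. Moreover, $p$ is the only maximizer with the same block masses as $p$. So we obtain a strictly proper rule by adding a positive multiple of the bonus to any strictly proper score for the block masses.

**Rule for $R=1$.** Fix two blocks, of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Given $q$ and $\omega$:

1. Query all states of the block $C$ containing $\omega$.
2. Pay $1-(1-q(C))^2+b_\omega(q)$.

The payment lies in $[0,2]$. Its first part is the quadratic score for the two blocks. Indeed, if $A$ is either block, reporting $q$ instead of $p$ lowers the expectation of that part by $(q(A)-p(A))^2$. So the rule is valid. If $n$ is even and $\omega$ is queried first, all states apply the same function to their answers.

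**Rule for $R=2$.** Let $k=\lceil2n/5\rceil$. Fix a block $A$ of size $k$. Divide the other states into blocks $X,Y,Z$ whose sizes differ by at most one (one of them is empty if $n=4$). Any two of $X,Y,Z$ together have at most $\lceil2(n-k)/3\rceil\le k$ states.

For each block $C$, let $d_C=q(C)-\mathbf 1[\omega\in C]$. Given $q$ and $\omega$:

1. Draw $r\in\{1,2\}$ uniformly.
2. Make the queries and the payment shown in the table.

| State | Seed | Queries | Payment |
|---|---|---|---|
| $\omega\in A$ | 1 | $A$ | $6-d_A^2+b_\omega(q)$ |
| $\omega\in A$ | 2 | $X\cup Y$ | $6-(2d_X^2+2d_Y^2-2d_Xd_Y)$ |
| $\omega\notin A$ | 1 | $X\cup Z$ | $6-(3d_X^2+2d_Xd_Z+\frac12d_Z^2)+\mathbf 1[\omega\in X\cup Z]\,b_\omega(q)$ |
| $\omega\notin A$ | 2 | $Y\cup Z$ | $6-(3d_Y^2+2d_Yd_Z+\frac12d_Z^2)+\mathbf 1[\omega\in Y]\,b_\omega(q)$ |

Every payment is nonnegative, since $|d_C|\le1$. Let
$$Q(d)=d_A^2+d_X^2+d_Y^2+(d_X-d_Y)^2.$$
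The quadratic expressions in the first two rows add up to $Q(d)$. So do those in the last two rows, because $d_A=-(d_X+d_Y+d_Z)$. In every state, the mean payment is therefore $6-\frac12Q(d)+\frac12b_\omega(q)$.

Under the true distribution $p$, reporting $q$ instead of $p$ raises the expectation of $Q(d)$ by $Q\big((q(C)-p(C))_C\big)$. This is positive unless all the block masses agree. So the rule is valid.

**Rule for $R\ge3$.** Fix a state $z$. Divide $\Omega\setminus\{z\}$ into possibly empty sets $K_1,\dots,K_R$, each of size at most $\lceil(n-1)/R\rceil$. Given $q$ and $\omega$:

1. Draw $r$ uniformly and query $K_r$.
2. Pay $2-\sum_{c\in K_r}(q_c-\mathbf 1[c=\omega])^2$.

The payment is nonnegative, because $\|q-e_\omega\|_2^2\le2$. Reporting $q$ instead of $p$ lowers its expectation by $\frac1R\sum_{c\ne z}(q_c-p_c)^2$. Both vectors sum to one, so this is positive whenever $q\ne p$. ∎

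## 6 Final Remarks

A valid deterministic rule must read half of the report in the worst case, however it chooses its queries, and half is enough. For nonadaptive rules, one random bit lowers this fraction to two fifths. With three or more seeds, nothing uses fewer queries than sampling the quadratic score.

We have not determined the exact complexity when adaptivity and randomness are combined. Running the trees for all $R$ seeds computes the mean payment deterministically, so Theorem 1 shows that such a rule needs at least $n/(2R)$ queries. Theorem 4 comes within a factor of two of this, up to rounding. It remains open whether adaptivity can save queries when $R\ge2$.

## Appendix

### A Proof of Lemma 4

Suppose that $(\xi_\alpha\xi_\beta)^m(\xi_\alpha-\xi_\beta)^2\in I$. Let $G(x,y)=H(xe_\alpha+ye_\beta)$ for $x,y>0$.

We first pass the equation from $H$ to $G$. Test it against $\psi(x,y)\rho_\varepsilon(z)$, where $\psi$ is smooth with compact support in $(0,\infty)^2$, and $z$ lists the other $n-2$ coordinates. Here $\rho_\varepsilon\ge0$ is smooth, has integral one, and has compact support in $(0,\varepsilon)^{n-2}$. No derivative falls on $\rho_\varepsilon$. Since $H$ is continuous on $\mathbb R^\Omega$, letting $\varepsilon\to0$ gives
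$$\partial_x^m\partial_y^mK=0\ \text{ on }(0,\infty)^2,\qquad\text{where }K=(\partial_x-\partial_y)^2G. \tag{10}$$

Let $\varphi(t)=G(t,1-t)$ for $0<t<1$. This function is Lipschitz, and it is strictly convex because $S$ is strictly proper. So $\varphi''$ is a nonzero, nonnegative measure of finite total mass.

Put $s=x+y$, $t=x/s$ and $u=x/y=t/(1-t)$. Homogeneity gives $G=s\varphi(t)$. By the chain rule for generalized functions under smooth changes of coordinates,
$$K=\frac{\varphi''(t)}{s}=\frac{\kappa(u)}{y},\qquad\text{where }\kappa(u)=(1-t)\varphi''(t).$$

Let $\theta=u\,\frac{d}{du}$. On expressions of the form $\kappa(u)/y$, the operator $x\partial_x$ acts on $\kappa$ as $\theta$, and $y\partial_y$ acts as $-1-\theta$. Also $x^m\partial_x^m=\prod_{i=0}^{m-1}(x\partial_x-i)$, and similarly for $y$. Multiplying (10) by $x^my^m$ therefore gives
$$\prod_{i=0}^{m-1}(\theta-i)(-1-\theta-i)\,\kappa=0.$$
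In the variable $\ln u$, this is an ordinary differential equation with constant coefficients, so its generalized solutions are classical. Its characteristic roots are the distinct integers $-m,\dots,m-1$. Hence
$$\kappa(u)=\sum_{i=-m}^{m-1}c_iu^i,$$
and not all $c_i$ are zero.

The total mass of $\varphi''$ is
$$\int_0^1\varphi''(t)\,dt=\int_0^\infty\frac{\kappa(u)}{1+u}\,du.$$
Convergence at $0$ requires $c_i=0$ for all $i<0$. Convergence at infinity requires $c_i=0$ for all $i\ge0$. So $\kappa=0$, a contradiction. ∎
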